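# The Exact Sure Screening Boundary for High-dimensional Gaussian Responses with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many predictors can be screened when the number of responses is proportional to the sample size and their covariance matrix is unknown. The model is Gaussian and linear, with independent predictors, a fixed number of active ones, and response covariance eigenvalues bounded away from zero and infinity. The signals either have constant strength, or vanish and are spread over many principal components. When the retained model size $L$ satisfies $\log L=o(\log p)$, we find the critical value of $\log p$, including its constant. Below it, a procedure that needs no knowledge of the covariance or the effects retains every active predictor. Above it, every rotation-invariant procedure that treats the predictors symmetrically fails, and every procedure fails for some rotation of the responses and labelling of the predictors. We also find the exact boundary for rotation-invariant marginal screening, and extend both results to observed confounders with linear effects. For the vanishing signals, kernel correlation screening with linear or median-bandwidth Gaussian kernels can miss the boundary by an arbitrarily large factor in $\log p$.

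*Key words and phrases:* Feature screening, high-dimensional response, kernel choice, mutual information, random matrix, sharp threshold.

## 1. Introduction

Expression and pleiotropy studies often record about as many traits as subjects, and the traits are correlated in an unknown way. A screening procedure must reduce $p$ candidate predictors to a list of size $L$ without losing an active one. We ask how large $p$ can be, and how the dependence among the traits should be used to reach that limit.

Sure screening was introduced by Fan and Lv (2008). Procedures for multivariate responses have been built on distance correlation (Li, Zhong and Zhu, 2012), kernel canonical correlation (Liu, Lee and Zhao, 2016) and rank canonical correlation (He, Zhou and Zou, 2021). Shi et al. (2023) let the number $m$ of responses diverge and proposed the kernel correlation procedure KC-SIS, with a partial version for confounders. They aimed to exploit the association among responses. They noted that the best kernel is unknown, and suggested that the linear kernel is optimal in the normal linear model.

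Their simulations include $n=200$ subjects and $m=300$ responses. However, when $m\asymp n$ and the covariance is well conditioned, every linear kernel correlation is $O(n^{-1/2})$, which is below the signal level their theory assumes. Smooth radial kernels behave much like the linear kernel in this regime (El Karoui, 2010; Han and Shen, 2021).

The closest sharp results concern neighbouring problems. Li et al. (2020) and Robinson and Latimer (2025) optimize Hotelling-type tests within shrinkage families at a fixed level, whereas screening involves levels as small as $e^{-cn}$. Chen et al. (2026) study the information in a rank-one spiked matrix whose noise comes from a rotationally invariant trace ensemble. Scarlett and Cevher (2017) express support recovery thresholds as minima of mutual informations over subsets. Our boundary has that form, and the main work is to evaluate the information and to attain it without knowing the model.

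We prove three results for the Gaussian model of Section 2.2. First, we compute the information that the Gram matrix of the responses carries about any set of active predictors. Second, we obtain the exact screening boundary and attain it with the homogeneity statistic of Bartlett (1937) and Box (1949), applied across the eigenspaces of that matrix. Third, for vanishing signals, we bound what KC-SIS can achieve and show that its loss is unbounded. To our knowledge, the exact boundary for a general unknown covariance with $m\asymp n$ has not appeared in the literature.

Section 2 defines the coefficients and states the information formula. Section 3 treats screening, confounders and kernel choice, and Section 4 concludes. All proofs are in the Supplementary Materials at the end.

## 2. Spectral Coefficients for Association Analysis

Let $X$ and $Y$ be the $n\times p$ and $n\times m$ data matrices, and let $X_A$ contain the columns indexed by $A$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a positive definite $d\times d$ matrix $M$, put $\ell(M)=\operatorname{tr}M-d-\log\det M\ge0$.

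### 2.1 Sample spectral divergence

Let $G=YY^\top/n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$, chosen as functions of $G$. Split the indices into $K$ consecutive blocks whose sizes $n_b$ differ by at most one. Let $P_b$ project onto the eigenvectors in block $b$. The *sample spectral divergence* of $A$ is
$$
T(A)=\frac n2\log\det\frac{X_A^\top X_A}{n}-\sum_{b=1}^K\frac{n_b}2\log\det\frac{X_A^\top P_bX_A}{n_b},\qquad T(\emptyset)=0.
$$
It is nonnegative because $\log\det$ is concave. The next bound requires no model for $Y$.

**Proposition 1.** *Fix $\eta\in(0,1)$ and an integer $s$, and let $n/K\to\infty$. Let $A,A'$ be disjoint with $|A\cup A'|\le s$. Suppose that $X_{A'}$ has independent $N(0,1)$ entries and is independent of $(Y,X_A)$, and that each $P_bX_A$ has full column rank. Then, for large $n$ and some $C=C(\eta,s)$,*
$$
E\big[e^{(1-\eta)\{T(A\cup A')-T(A)\}}\mid Y,X_A\big]\le e^{CK}.
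$$

### 2.2 Limiting spectral divergence

**Assumption 1.** The rows of $(X,Y)$ are independent copies of a centred Gaussian vector, and the predictors are independent $N(0,1)$. The active set $\mathcal G$ has fixed size $s$, and the other predictors are independent of $(X_{\mathcal G},Y)$.

Let $\Gamma$ be the covariance matrix of the response, with eigenvalues $\tau_1,\dots,\tau_m$. Let $r_k\in\mathbb R^s$ contain the correlations between the $k$th population principal component and the active predictors.

**Assumption 2.** We have $m/n\to c\in(0,\infty)$. The $\tau_k$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $H$.

**Assumption 3.** For a sequence $\theta=\theta_n$, the matrix-valued measures $\theta^{-1}\sum_kr_kr_k^\top\delta_{\tau_k}$ converge weakly to $\mu$, and $\Omega=\mu(\mathbb R)$ has positive diagonal. One of the following holds:

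(a) $\theta=1$ and $\Omega\prec I$;

(b) $\theta\to0$, $n\theta^2\to\infty$ and $\sum_k\|r_k\|^6=O(\theta^3/n^2)$.

**Remark 1.** Assumption 1 is the multi-response normal linear model with correlated errors. The squared multiple correlation between an active predictor and the response has order $\theta$. Case (a) corresponds to $\log p\asymp n$ and allows any effect directions. Case (b) corresponds to $\log p=o(n)$. Its last condition holds, for example, if $\max_k\|r_k\|^2=O(\theta/m)$.

The spectral distribution of $G$ converges to a compactly supported law $\rho$. For $z\in\mathbb C^+$, its Stieltjes transform $w(z)=\int(\lambda-z)^{-1}d\rho$ is the unique solution in $\mathbb C^+$ of
$$
z=-\frac1w+c\int\frac{\tau\,dH(\tau)}{1+\tau w}.\tag{2.1}
$$
Moreover, $\rho(\{0\})=(1-c)_+$, and $w$ extends continuously to $(0,\infty)$, where $\rho$ has density $\operatorname{Im}w/\pi$ (Silverstein, 1995; Silverstein and Choi, 1995).

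Let $U$ consist of the $\lambda>0$ with $\operatorname{Im}w(\lambda)>0$, together with $0$ if $c<1$. Then $\rho(U)=1$. On $U$ define
$$
\Psi(\lambda)=\int\Big\{\frac1{|1+\tau w(\lambda)|^2}-1\Big\}d\mu(\tau)\quad(\lambda>0),\qquad\Psi(0)=-\Omega .
$$
The factor $|1+\tau w|^{-2}$ is a rescaling of the eigenvector overlap of Ledoit and Péché (2011). For $A\subseteq\mathcal G$, let $\Psi_A$ be the corresponding principal submatrix. Set $v_n=n\theta^2/2$, $\Delta(\emptyset)=0$ and
$$
\Delta(A)=\begin{cases}-\displaystyle\int\log\det(I+\Psi_A)\,d\rho&\text{in case (a)},\\[2mm]
\displaystyle\frac12\int\|\Psi_A\|_F^2\,d\rho&\text{in case (b)}.\end{cases}
$$
Let $\iota_A$ be the log density of $(X_A,G)$ relative to the product of its marginals, evaluated at the data. Its mean is the mutual information $I(X_A;G)$.

**Theorem 1.** *Under Assumptions 1–3, for every $A\subseteq\mathcal G$,*
$$
I(X_A;G)/v_n\to\Delta(A),\qquad\iota_A/v_n\to\Delta(A)\ \text{ in probability}.
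$$
*If $K\to\infty$ and $K=o(v_n)$, then also $T(A)/v_n\to\Delta(A)$ in probability.*

Thus $T(A)$, which involves no model parameter, matches to first order the log likelihood ratio based on $(X_A,G)$.

## 3. Sure Independence Screening Procedures

### 3.1 Screening procedures based on spectral divergence

Let $L\ge s$ and $p/L\to\infty$. The two procedures are as follows.

1. Set $K=\lceil\{\log(p/L)\}^{1/2}\rceil$ and compute $P_1,\dots,P_K$.
2. The marginal procedure, SD-SIS, retains the $L$ predictors with the largest $T(\{j\})$.
3. The joint procedure, JSD-SIS, retains a set of size $s$ that maximizes $T$.

If only a bound $\bar s\ge s$ is known, the union of the maximizers of sizes $1,\dots,\bar s$ contains the output of JSD-SIS and has at most $\bar s^2$ elements.

Define
$$
\Delta_*=\min_{\emptyset\ne A\subseteq\mathcal G}\frac{\Delta(\mathcal G)-\Delta(\mathcal G\setminus A)}{|A|},\qquad\Delta_0=\min_{j\in\mathcal G}\Delta(\{j\}).
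$$
Section S1 shows that $0<\Delta_0\le\Delta_*<\infty$.

Call a procedure *invariant* if it treats the predictors symmetrically and is unchanged when $Y$ is replaced by $YO$ for an orthogonal matrix $O$. The second property holds whenever the responses enter only through Euclidean distances or inner products. This covers radial kernels, their combinations and data-driven bandwidths based on those distances.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $L\ge s$ and $p/L\to\infty$.*

*(1) If $\limsup(\log p)/v_n<\Delta_*$, then JSD-SIS returns $\mathcal G$ with probability tending to one.*

*(2) Suppose $\liminf\log(p/L)/v_n>\Delta_*$. Let $\widehat{\mathcal G}$ be any procedure, possibly randomized, with $|\widehat{\mathcal G}|\le L$. Then $P(\mathcal G\subseteq\widehat{\mathcal G})$, averaged over relabellings of the predictors and Haar rotations of the responses, tends to zero. For an invariant procedure it tends to zero without averaging.*

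*(3) If $\limsup\log(p/L)/v_n<\Delta_0$, then SD-SIS retains $\mathcal G$ with probability tending to one. If $\liminf\log(p/L)/v_n>\Delta_0$, this probability tends to zero for every rule that keeps the $L$ largest values of a common score of $(X_j,G)$, with ties broken at random.*

**Remark 2.** When $\log L=o(\log p)$, parts (1) and (2) give the exact boundary
$$
\log p=\tfrac12\,n\theta^2\Delta_* .
$$
This includes the usual choice $L=[n/\log n]$ whenever $\log p/\log n\to\infty$. The procedure in part (2) may know all model parameters up to the relabelling and rotation.

**Remark 3.** In case (b), $\Delta(A)=\frac12\sum_{j,l\in A}\int\Psi_{jl}^2\,d\rho$. If $\mu$ is diagonal, then $\Delta_*=\Delta_0$, so marginal screening is already optimal. If all active predictors have the same effect vector, then $\Delta_*=s\Delta_0$.

### 3.2 Screening with confounding factors

Suppose we observe $X+WC_1$ and $Y+WC_2$. Here $W$ is a known $n\times q$ matrix of rank $q$, independent of $(X,Y)$, and $C_1,C_2$ are unknown. Let the columns of $N$ be an orthonormal basis of the orthogonal complement of the column space of $W$. Multiply both data matrices by $N^\top$ before screening.

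**Corollary 1.** *Replace $n$ by $n-q\to\infty$ in Assumptions 2 and 3 and in $v_n$. The adjusted procedures then have the guarantees in Theorem 2(1) and (3). Under the condition of Theorem 2(2), the success probability of every procedure tends to zero in the worst case over relabellings, rotations and $(C_1,C_2)$.*

The number of confounders may be proportional to $n$.

### 3.3 Kernel choice

KC-SIS retains the $L$ largest values of $\langle\tilde k_j,\tilde S\rangle/(\|\tilde k_j\|_F\|\tilde S\|_F)$. Here $\tilde k_j$ and $\tilde S$ are the U-centred kernel matrices of $X_j$ and $Y$ (Székely and Rizzo, 2014). Let each kernel be linear or Gaussian. As in Shi et al. (2023), the Gaussian kernel is $\exp(-\|y-y'\|^2/\sigma^2)$, with $\sigma^2$ the median squared distance. Put $H_i=\int\tau^i\,dH$ and
$$
\Delta_j^{\rm KC}=\frac{(\int\tau\,d\mu_{jj})^2}{2cH_2}.
$$

**Theorem 3.** *Suppose that Assumptions 1, 2 and 3(b) hold, and let $j\in\mathcal G$.*

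*(1) If $\liminf\log(p/L)/v_n>\Delta_j^{\rm KC}$, then KC-SIS retains $j$ with probability tending to zero.*

*(2) We have $\Delta_j^{\rm KC}\le\Delta(\{j\})$, with equality if and only if $d\mu_{jj}\propto\tau\,dH$. For every $c$, the ratio $\Delta_j^{\rm KC}/\Delta(\{j\})$ can be arbitrarily small.*

For example, an effect of equal size on every principal component has $d\mu_{jj}\propto\tau^{-1}dH$. The linear kernel is then suboptimal unless $H$ is a point mass, although the model is normal and linear.

## 4. Concluding Remarks

In the model studied here, the information in the Gram matrix is, to first order, the way the predictors distribute their variance over its spectrum. Linear kernel correlation uses only the first moment of that distribution, while the spectral divergence uses all of it.

The optimality results do not cover nonlinear effects, non-Gaussian data, correlated predictors or growing $s$. A procedure that exploits special coordinates, such as sparsity of the effects across responses, may do better for particular orientations. JSD-SIS examines order $p^s$ sets, whereas the cost of SD-SIS is linear in $p$. We do not know whether $\Delta_*$ can always be attained at the lower cost.

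## Supplementary Materials

### S1. Random matrix preliminaries

Fix $A\subseteq\mathcal G$ with $d=|A|\ge1$. Write $x=X_A$, and restrict $r_k,\mu,\Omega,\Psi$ to $A$. Rotating $Y$ does not change $G$, so we take $\Gamma$ diagonal. Then
$$
Y=Z\Gamma^{1/2},\qquad x=a+e\Sigma^{1/2},\qquad a=ZR,\qquad\Sigma=I-R^\top R=I-\theta\Omega_n .
$$
Here $R$ has rows $r_k^\top$, and $Z,e$ are independent standard Gaussian matrices. Also $\Omega_n\to\Omega$, and the eigenvalues of $\Sigma$ are bounded away from zero for large $n$.

Let $\nu_\tau$ be the probability measure with Stieltjes transform $w/(1+\tau w)$. It is the spectral measure of the constant function $1\in L^2(\rho)$ under the operator $\lambda+\tau\langle1,\cdot\rangle1$. It therefore has compact support and mean $\int\lambda\,d\rho+\tau$. Put $\nu=\int\nu_\tau\,d\mu(\tau)$, so that
$$
\int\lambda\,d(\nu-\Omega\rho)=\int\tau\,d\mu.\tag{S1}
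$$

We use the following deterministic equivalent (Rubio and Mestre, 2011). For bounded deterministic vectors $b$ and $z\in\mathbb C^+$,
$$
b^\top(Y^\top Y/n-z)^{-1}b+z^{-1}b^\top\{I+w(z)\Gamma\}^{-1}b\to0\quad\text{in probability}.
$$
Apply it to linear combinations of the columns of $\theta^{-1/2}\Gamma^{-1/2}R$. Since $Y^\top(G-z)^{-1}Y/n=I+z(Y^\top Y/n-z)^{-1}$ and $a^\top a/(n\theta)\to\Omega$, we obtain
$$
\frac1{n\theta}\sum_ia^\top u_iu_i^\top a\,\delta_{\lambda_i}\to\nu\quad\text{weakly in probability}.\tag{S2}
$$

Stieltjes inversion gives $d\nu=(\Omega+\Psi)\,d\rho$ on $U\setminus\{0\}$. This also holds at $0$ when $c<1$, because then $1/w(i\eta)\to0$ as $\eta\downarrow0$, which gives $\nu(\{0\})=0$. Multiplying (2.1) by $w$ and inverting the transforms gives
$$
c\int\tau\nu_\tau\,dH=\lambda\,\rho(d\lambda),\qquad c\int\frac{\tau\,dH}{|1+\tau w(\lambda)|^2}=\lambda\quad\text{on }U\setminus\{0\}.\tag{S3}
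$$

In case (b), Hölder's inequality gives $|\int\varphi\,d\operatorname{tr}\mu|\le C\|\varphi\|_{L^{3/2}(H)}$ for continuous $\varphi$. Hence $\operatorname{tr}\mu$ has a density $g\in L^3(H)$. By (S3), $\nu\ll\rho$, and on $U\setminus\{0\}$,
$$
\{\operatorname{tr}(\Omega+\Psi)\}^3\le C\int g^3|1+\tau w|^{-2}dH .
$$
Integrating and using $\nu_\tau(U)\le1$, we find that in case (b)
$$
\nu=(\Omega+\Psi)\rho,\qquad\int\Psi\,d\rho=0,\qquad\int\|\Psi\|_F^3\,d\rho\le C.\tag{S4}
$$

In case (a), put $\xi=(I-\Omega)\rho+\nu$. It has total mass $I$ and equals $(I+\Psi)\rho$ on $U$. Since $I+\Psi\succeq I-\Omega$ and $\Psi$ is integrable, so is $\log\det(I+\Psi)$.

Thus $\Delta$ is finite in both cases. By (S1), $\Delta(\{j\})>0$: in case (a) it equals $\mathrm{KL}(\rho\|\xi_{jj})$ with $\xi_{jj}\ne\rho$, and in case (b) we have $\Psi_{jj}\neq0$. The inequality $\Delta_*\ge\Delta_0$ follows from the Fischer and Hadamard inequalities in case (a), and is immediate in case (b).

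For small $t\ge0$, the *$t$-model* replaces $\Gamma$ by $\Gamma-tI$ and keeps the covariance between $x$ and $Y$. Its parameters are $\tau_k-t$ and $r_k\{\tau_k/(\tau_k-t)\}^{1/2}$. It satisfies the assumptions with constants uniform in $t$. We mark its limits with a subscript $t$, and write $\Delta^{(t)}$ for its value of $\Delta(A)$.

**Lemma S1.** $\limsup_{t\downarrow0}\Delta^{(t)}\le\Delta(A)$.

*Proof.* Let $F_t(w)$ be the right side of (2.1) in the $t$-model. As $t\to0$, it converges locally uniformly on $\mathbb C^+$ to the nonconstant function $F_0$. Fix $\lambda\in U\setminus\{0\}$. By Hurwitz's theorem, $F_t-\lambda-i\eta$ has a zero in any given small disc around $w(\lambda)$, once $t$ and $\eta>0$ are small. By uniqueness, that zero is $w_t(\lambda+i\eta)$. Hence $w_t(\lambda)\to w(\lambda)$.

It follows that $\Psi_t\to\Psi$ on $U$. The atom at zero does not depend on $t$, so Scheffé's lemma gives $\rho_t\to\rho$ in total variation. In case (a), the integrands are uniformly bounded above, and Fatou's lemma applies. In case (b), (S4) gives uniform integrability. ∎

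### S2. Proof of Proposition 1

By iteration, it suffices to add one column $x'$ to a set $A$ of size $k<s$. Let $Q$ be the residual sum of squares of $x'$ on $X_A$, and $Q_b$ that of $P_bx'$ on $P_bX_A$. Given $(Y,X_A)$, we have $Q\le\|x'\|^2=\sum_bQ_b+V$, where $Q_b\sim\chi^2_{n_b-k}$ and $V\sim\chi^2_{Kk}$ are independent. Schur complements and $\log y\le y-1$ give
$$
2\{T(A\cup A')-T(A)\}=n\log\frac Qn-\sum_bn_b\log\frac{Q_b}{n_b}\le V+\sum_bn_b\,\ell(Q_b/n_b).
$$
By Stirling's formula, the density of $Q_b/n_b$ is at most $C\sqrt{n_b}\,y^{-k/2-1}e^{-n_b\ell(y)/2}$. Laplace's method then shows that $Ee^{(1-\eta)n_b\ell(Q_b/n_b)/2}$ is bounded for large $n_b$. Finally, $Ee^{(1-\eta)V/2}=\eta^{-Kk/2}$. ∎

### S3. Two entropy lemmas

Write $h$ for differential entropy and $\gamma$ for the standard Gaussian law on the space at hand. In both lemmas, $e\sim\gamma$ is independent of everything else.

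**Lemma S2.** *Let $B$ be a fixed $N\times d$ matrix with $N>d+2$, and let $O$ be Haar distributed on $SO(N)$. Then*
$$
h(OB+e)-h(e)\ge\tfrac12(N-d-2)\log\det(I+B^\top B/N).
$$

*Proof.* First let $b$ be uniform on the sphere of radius $\alpha$ in $\mathbb R^{N'}$, and put $z=\sqrt t\,b+e$. The posterior mean of $b$ is a multiple of $z$. Its mean squared error is therefore at least
$$
\alpha^2E\frac{\chi^2_{N'-1}}{\chi^2_{N'-1}+\zeta^2}=\alpha^2E\frac{N'-1}{\chi^2_{N'+1}+\zeta^2}\ge\frac{\alpha^2(N'-1)}{N'+2+t\alpha^2},
$$
where $\zeta\sim N(\sqrt t\alpha,1)$ is independent of the chi-squared variables. The quantity $h(b+e)-h(e)$ is half the integral of this error over $t\in[0,1]$ (Guo, Shamai and Verdú, 2005). So it is at least $\frac12(N'-1)\log\{1+\alpha^2/(N'+2)\}$. For $N-d<N'\le N$, concavity of the logarithm bounds this below by $\frac12(N-d-2)\log(1+\alpha^2/N)$.

Now rotate $B$ on the right so that its columns are orthogonal. Given the preceding columns of $OB$, each column is uniform on a sphere in a subspace of such a dimension $N'$. Apply the chain rule, using that conditioning reduces entropy. ∎

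**Lemma S3.** *Let $z=\sum_k\epsilon_kb_k+e$, with fixed vectors $b_k$ and independent uniform signs $\epsilon_k$. For an orthogonal projection $\Pi$, put $J=(\langle b_k,b_l\rangle)$ and $J_\Pi=(\langle\Pi b_k,\Pi b_l\rangle)$. Then*
$$
E\,\mathrm{KL}\big(P_{\Pi z\mid(I-\Pi)z}\,\big\|\,\gamma\big)\le\|J_\Pi\|_F\|J\|_F .
$$

*Proof.* The log density of $z$ relative to $\gamma$ has gradient $\sum_kb_kE(\epsilon_k\mid z)$. Given $z$ and the other signs, $\epsilon_k$ has mean $\zeta_k=\tanh(J_{kk}\epsilon_k+\langle b_k,e\rangle)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) and Jensen's inequality bound the left side by
$$
\tfrac12E\Big\|\sum_k\zeta_k\Pi b_k\Big\|^2=\tfrac12\sum_{k,l}(J_\Pi)_{kl}E\zeta_k\zeta_l .
$$
We have $E\zeta_k^2\le\min(1,J_{kk}+J_{kk}^2)\le2J_{kk}$. For $k\ne l$, averaging over the signs leaves odd 1-Lipschitz functions of two centred Gaussian variables with covariance $J_{kl}$. The Gaussian covariance identity then gives $|E\zeta_k\zeta_l|\le|J_{kl}|$. The Cauchy–Schwarz inequality finishes the proof. ∎

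### S4. Proof of Theorem 1

Write $I_n=I(x;G)$, $T=T(A)$ and $\Delta=\Delta(A)$. Take any $K\to\infty$ with $K=o(v_n)$.

**Step 1: $T/v_n\ge\Delta-o_P(1)$.** Put $M_b=x^\top P_bx/n_b$. Then $2T=\sum_bn_b\ell(M_b)-n\ell(x^\top x/n)$, and the last term is $O_P(1)$. For symmetric $\varphi_b$ with $\theta\varphi_b\prec I$, nonnegativity of $\ell$ gives
$$
\ell(M_b)\ge\log\det(I-\theta\varphi_b)+\theta\operatorname{tr}(\varphi_bM_b).
$$

Let $\varphi(\lambda)$ be a symmetric matrix function that is Lipschitz and of bounded variation. Suppose that $-\kappa'I\preceq\varphi\preceq\kappa I$, with $\kappa<1$ in case (a). If $\varphi$ oscillates by at most $K^{-1/2}$ over the eigenvalues in block $b$, let $\varphi_b$ be one of its values there. Otherwise let $\varphi_b=\kappa I$, which dominates $\varphi$. Blocks of the second kind contain $O(n/\sqrt K)$ indices.

Given $Y$, the sum $\sum_b\operatorname{tr}(\varphi_bx^\top P_bx)$ has mean $\sum_b\operatorname{tr}\{\varphi_b(a^\top P_ba+n_b\Sigma)\}$ and variance $O(n+\|a\|_F^2)$. By (S2) and $\theta\sqrt n\to\infty$,
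$$
T/v_n\ge\Lambda(\varphi)-o_P(1),
$$
where
$$
\Lambda(\varphi)=\begin{cases}\int\log\det(I-\varphi)\,d\rho+\int\operatorname{tr}(\varphi\,d\xi)&\text{in case (a)},\\[1mm]
\int\{\operatorname{tr}(\varphi\Psi)-\frac12\|\varphi\|_F^2\}\,d\rho&\text{in case (b)}.\end{cases}
$$
In case (b), let $\varphi\to\Psi$ in $L^2(\rho)$. In case (a), the bounded function $\varphi=(1-\eta)I-1_U(I+\Psi)^{-1}$ has $\Lambda(\varphi)\ge\Delta-\eta d$. Approximate it almost everywhere for $\rho+\operatorname{tr}\nu$ by admissible functions with the same bounds, and let $\eta\downarrow0$.

**Step 2: an upper bound under a Fisher information condition.** Let $\tilde Y=YO$, with $O$ an independent Haar orthogonal matrix. The law of $x$ given $\tilde Y$ equals its law given $G$. Let $f(x,y)$ be its density relative to $\gamma$ when $\tilde Y=y$. This function is smooth and positive, and
$$
f(O_1x,\,O_1yO_2)=f(x,y)\quad\text{for all orthogonal }O_1,O_2.\tag{S5}
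$$
Put $\mathcal F_n=E\|\nabla_y\log f(x,\tilde Y)\|_F^2$. We claim that
$$
\mathcal F_n=O(v_n)\quad\Longrightarrow\quad\limsup I_n/v_n\le\Delta.\tag{S6}
$$
The idea is that mixing two singular vectors with close singular values barely moves $y$. It is related to the entropy production method of Guo, Papanicolaou and Varadhan (1988) and to the eigenvector dynamics of Bourgade and Yau (2017).

Fix $\omega>0$ such that no $(b\omega)^2$, $b\ge1$, is an atom of $\rho+\operatorname{tr}\nu$. Let $E_b=\{\lambda:(b-1)\omega\le\sqrt\lambda<b\omega\}$, and let $N_b$ count the eigenvalues of $G$ in $E_b$. Call $b$ *heavy* if $\rho(E_b)\ge2\omega^{3/2}$ and $N_b\ge n\omega^{3/2}$. With probability tending to one, the first condition implies the second for all $b$. The union $E_0$ of the intervals failing the first condition has $\rho(E_0)\le C\sqrt\omega$.

Express $x$ and $a$ in the basis $(u_i)$. Let $x_b,a_b$ be their rows in a heavy interval, and let $x_+$ collect all heavy rows. Let $x_0,a_0$ be the remaining $N_0$ rows. Let $f_+$ be the conditional density of $x_+$ relative to $\gamma$, and $\bar f$ its average under the group $\prod_{b\text{ heavy}}SO(N_b)$. The chain rule gives $I_n=D_1+D_2+D_3$, where
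$$
D_1=E\!\int(f_+\log f_+-\bar f\log\bar f)\,d\gamma,\qquad D_2=E\!\int\bar f\log\bar f\,d\gamma,\qquad D_3=E\,\mathrm{KL}(P_{x_0\mid x_+,G}\|\gamma).
$$

*The term $D_1$.* Write $y=\sum_i\sigma_iu_iv_i^\top$, with $\sigma_i=\sqrt{n\lambda_i}$ and $v_i=0$ for $i>m$. For $i<l$, put $A_{il}=u_iu_l^\top-u_lu_i^\top$ and $B_{il}=v_iv_l^\top-v_lv_i^\top$. Let $\partial_{il}$ denote differentiation along $x\mapsto e^{\varepsilon A_{il}}x$. Differentiating (S5) gives
$$
\partial_{il}\log f=-\langle A_{il}y-yB_{il},\nabla_y\log f\rangle=(\sigma_i-\sigma_l)\langle u_iv_l^\top+u_lv_i^\top,\nabla_y\log f\rangle .
$$
The matrices $u_iv_l^\top+u_lv_i^\top$ are mutually orthogonal and have squared norm at most 2. Summing over pairs in a common interval yields
$$
\sum(\partial_{il}\log f)^2\le2n\omega^2\|\nabla_y\log f\|_F^2 .
$$

When the plane rotation generators are taken as orthonormal, $SO(N)$ has Ricci curvature $(N-2)/2$. The criterion of Bakry and Émery (1985) therefore gives, for Haar measure,
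$$
\operatorname{Ent}(g)\le\frac1{N-2}\int\sum_{i<l}\frac{(\partial_{il}g)^2}{g}.
$$
Tensorize this over the heavy intervals, apply it to $f_+$ on each orbit, and integrate against $\gamma$. By the Cauchy–Schwarz inequality, $(\partial_{il}f_+)^2/f_+\le\int(\partial_{il}f)^2/f\,d\gamma(x_0)$. Since $N_b-2\ge n\omega^{3/2}/2$ for large $n$,
$$
D_1\le4\sqrt\omega\,\mathcal F_n.\tag{S7}
$$

*The term $D_2$.* By convexity, conditioning on $Z$ in place of $G$ can only increase this divergence. Given $Z$, the randomly rotated blocks are independent and distributed as $O_ba_b+e_b\Sigma^{1/2}$. Put $\bar M_b=\Sigma+a_b^\top a_b/N_b$. Lemma S2, with $B=a_b\Sigma^{-1/2}$, gives
$$
D_2\le E\sum_{b\text{ heavy}}\Big\{\frac{N_b}2\ell(\bar M_b)+\frac{d+2}2\log\det(\Sigma^{-1}\bar M_b)\Big\}.
$$
The second terms contribute $O(1)$. By (S2), $(\bar M_b-I)/\theta\to\nu(E_b)/\rho(E_b)-\Omega$ in probability. We may take expectations in the limit because $N_b\ell(\bar M_b)/v_n\le C_\omega\{1+\|a\|_F^2/(n\theta)\}^2$, which is uniformly integrable.

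In case (b), (S4) and Jensen's inequality now give $\limsup D_2/v_n\le\Delta$. In case (a),
$$
\limsup D_2/v_n\le\sum_{b:\,\rho(E_b)\ge2\omega^{3/2}}\rho(E_b)\,\ell\{\xi(E_b)/\rho(E_b)\}.\tag{S8}
$$

*The term $D_3$ in case (a).* Conditioning on $Z$ gives $D_3\le\frac12E\{\|a_0\|_F^2+N_0\ell(\Sigma)\}$. Hence
$$
\limsup D_3/v_n\le\operatorname{tr}\xi(E_0)-d\cdot\rho(E_0)-\rho(E_0)\log\det(I-\Omega).
$$
Add this to (S8). The trace and dimension terms cancel, because $\xi$ has total mass $I$. Also $\xi(E_b)\succeq\int_{E_b}(I+\Psi)\,d\rho$, so concavity of $\log\det$ gives
$$
\limsup\frac{D_2+D_3}{v_n}\le-\int_{E_0^c}\log\det(I+\Psi)\,d\rho+C\rho(E_0).
$$
The right side tends to $\Delta$ as $\omega\to0$.

*The term $D_3$ in case (b).* Write $Z=Z'\operatorname{diag}(\epsilon)$, with uniform signs $\epsilon$ independent of the standard Gaussian matrix $Z'$. The matrix $G$ is a function of $Z'$. Given $Z'$,
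$$
x\Sigma^{-1/2}=\sum_k\epsilon_kz_k'\tilde r_k^\top+e,\qquad\tilde r_k=\Sigma^{-1/2}r_k,
$$
where $z_k'$ is the $k$th column of $Z'$. This is the setting of Lemma S3, with $J_{kl}=\langle z_k',z_l'\rangle\langle\tilde r_k,\tilde r_l\rangle$ and $\Pi$ selecting the $N_0$ remaining rows.

The Schur product theorem gives $J\preceq\|Z\|^2\operatorname{diag}(\|\tilde r_k\|^2)$. Thus $\operatorname{tr}J^3\le C\beta^3n\theta^3$, where $\beta=\|Z\|^2/n$ has bounded moments of every order. Moreover, $0\preceq J_\Pi\preceq J$ and $\operatorname{rank}J_\Pi\le dN_0$. Hölder's inequality yields
$$
\|J\|_F^2\le C\beta^2n\theta^2,\qquad\|J_\Pi\|_F^2\le C\beta^2n\theta^2(N_0/n)^{1/3}.\tag{S9}
$$
Lemma S3 uses the reference law with row covariance $\Sigma$. Changing it to $\gamma$ adds the expectation of
$$
\tfrac12N_0\ell(\Sigma)+\tfrac12\operatorname{tr}\{(I-\Sigma^{-1})a_0^\top a_0\}\le CN_0\theta^2 .
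$$
Therefore $\limsup D_3/v_n\le C\rho(E_0)^{1/6}$.

Letting $\omega\to0$ in these bounds and in (S7) proves (S6). The bounds on $D_3$ also hold when all rows are placed in $x_0$. This gives $I_n=O(v_n)$ without any condition on $\mathcal F_n$.

**Step 3: removing the Fisher information condition.** Let $I_n(t)$ and $\mathcal F_n(t)$ refer to the $t$-model. Adding independent $N(0,t-t')$ noise to the entries of $\tilde Y$ turns the $t$-model into the $t'$-model. Apply de Bruijn's identity to $h(\tilde Y)$ and $h(\tilde Y\mid x)$. The difference of the two Fisher informations is $\mathcal F_n(t)$, so
$$
I_n'(t)=\tfrac12\mathcal F_n(t)\ge0 .
$$
Fix a small $\delta>0$. By the mean value theorem, some $t_n\in(0,\delta)$ has $\mathcal F_n(t_n)\le2I_n(\delta)/\delta=O(v_n)$.

Every subsequence has a further subsequence along which $t_n$ converges to some $t\in[0,\delta]$. Along it, the $t_n$-models satisfy the assumptions with the limits of the $t$-model. Since $I_n(0)\le I_n(t_n)$, (S6) gives $\limsup I_n/v_n\le\sup_{t\le\delta}\Delta^{(t)}$. Letting $\delta\to0$ and using Lemma S1,
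$$
\limsup I_n/v_n\le\Delta.\tag{S10}
$$

**Step 4: conclusion.** Apply Proposition 1 under the product of the marginal laws of $x$ and $G$. The variational formula for relative entropy gives
$$
(1-\eta)ET\le I_n+CK .
$$
Combine this with Step 1, (S10) and $T\ge0$, and let $\eta\downarrow0$. We obtain $I_n/v_n\to\Delta$ and $T/v_n\to\Delta$ in $L^1$.

A change of measure and Proposition 1 also give
$$
P\{\iota_A\le(1-\eta)T-\eta v_n\}\le e^{CK-\eta v_n}\to0 .
$$
Hence $\iota_A/v_n\ge\Delta-o_P(1)$. The negative part of $\iota_A$ has mean at most one, and $E\iota_A/v_n\to\Delta$. Therefore $\iota_A/v_n\to\Delta$ in $L^1$. ∎

### S5. Proofs of Theorem 2 and Corollary 1

Under either sufficient condition, $K\to\infty$ and $K=o(v_n)$, so Theorem 1 applies.

*Part (1).* A competing set has the form $(\mathcal G\setminus A)\cup A'$, where $\emptyset\ne A\subseteq\mathcal G$ and $A'$ consists of $|A|$ inactive predictors. By Proposition 1 and a union bound, with probability tending to one all such sets satisfy
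$$
T\{(\mathcal G\setminus A)\cup A'\}-T(\mathcal G\setminus A)\le\frac{|A|\log p+\eta v_n}{1-\eta}.
$$
Theorem 1 gives $T(\mathcal G)-T(\mathcal G\setminus A)\ge\{|A|\Delta_*-o_P(1)\}v_n$, which is larger when $\eta$ is small.

*Part (2).* Let $A$ attain $\Delta_*$. Under $P$, place the active predictors at uniformly random distinct positions and apply a Haar rotation to $Y$. Obtain $Q$ from $P$ by replacing the columns corresponding to $A$ by independent standard Gaussian columns. Then
$$
\log(dP/dQ)=\iota_{\mathcal G}-\iota_{\mathcal G\setminus A}.
$$
Under $Q$, given the data and the other active positions, the positions of $A$ are uniform among those remaining. Hence $Q(\mathcal G\subseteq\widehat{\mathcal G})\le\{L/(p-s)\}^{|A|}$. By Theorem 1,
$$
P(\mathcal G\subseteq\widehat{\mathcal G})\le o(1)+e^{|A|(\Delta_*+\eta)v_n}\Big(\frac L{p-s}\Big)^{|A|},
$$
which tends to zero for small $\eta$. An invariant procedure has the same success probability for every relabelling and rotation.

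*Part (3).* With probability tending to one, every active score exceeds $(1-\eta)\Delta_0v_n$. The expected number of inactive scores above this value is at most $pe^{CK-(1-\eta)^2\Delta_0v_n}$, which is $o(L)$ for small $\eta$. Since $L-s+1\ge L/s$, Markov's inequality proves the first claim.

For the second claim, keep an active predictor attaining $\Delta_0$ and delete the other active columns. This can only improve its rank. The remaining data satisfy the assumptions with $s=1$, so part (2) applies.

*Corollary 1.* The adjusted data follow the original model with $n-q$ rows. For the converse, give the entries of $C_1,C_2$ independent $N(0,\kappa^2)$ priors. For fixed $n$, let $\kappa\to\infty$. The components of the data in the column space of $W$ then become, in total variation, independent of the adjusted data, the positions and the rotation. They act only as randomization, so part (2) applies. ∎

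### S6. Proof of Theorem 3

Deleting the other active columns, we may take $s=1$. Expanding (2.1) at infinity shows that $\rho$ has mean $cH_1$ and variance $cH_2$.

*Part (2).* By (S1) and (S4), $\int(\lambda-cH_1)\Psi\,d\rho=\int\tau\,d\mu$. The Cauchy–Schwarz inequality gives the stated bound. Equality holds exactly when $\Psi=b(\lambda/c-H_1)$ for some $b>0$.

By (S3), this $\Psi$ is produced by $d\mu=b\tau\,dH$. No other $\mu$ produces it, because $\Psi\rho$ has Stieltjes transform
$$
-w^2\int\frac{\tau\,d\mu}{1+\tau w},\tag{S11}
$$
which determines $\mu$.

For the last claim, fix $\pi_0\in(0,1)$ with $c\pi_0\le1/2$. Take $H=(1-\pi_0)\delta_1+\pi_0\delta_M$ and $\mu=\delta_1$. Equation (2.1) at $z=-1$ gives $w_0:=w(-1)\ge1/(2+2c)$. By (S11), $|\int(1+\lambda)^{-1}\Psi\,d\rho|\ge w_0^2/2$. Hence $\Delta(\{j\})\ge w_0^4/8$ for all $M$, whereas $\Delta_j^{\rm KC}\le1/(2c\pi_0M^2)$.

*Part (1).* We first show that
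$$
\frac{\langle\tilde k_j,\tilde S\rangle}{n\theta}\to\kappa\int\tau\,d\mu\quad\text{in probability},\tag{S12}
$$
where $\kappa>0$ does not depend on $\mu$. A linear response kernel is divided by $n$ here, which does not affect the ranking.

U-centring is the orthogonal projection of symmetric matrices with zero diagonal onto those with zero row sums. It annihilates matrices with off-diagonal entries $b_i+b_l$. Put $\bar\lambda=\operatorname{tr}\Gamma/n$ and $t_{il}=G_{ii}+G_{ll}-2G_{il}-2\bar\lambda$. Gaussian moment bounds show that $\|G\|$, $\sum_i(G_{ii}-\bar\lambda)^2$ and $\sum_{i\ne l}t_{il}^4$ are all $O_P(1)$. The median squared distance between responses, divided by $n$, converges to $2cH_1$.

Expand the Gaussian kernel to first order in $t_{il}$. U-centring changes the off-diagonal part of $G$ by $O_P(1)$ in Frobenius norm. So, for either response kernel,
$$
\tilde S=\alpha_n(G-\bar\lambda I)+V,\qquad\|V\|_F=O_P(1),
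$$
where $V$ is a function of $G$ and $\alpha_n$ converges in probability to some $\alpha>0$. In particular, $\|\tilde S\|=O_P(1)$.

Write $a=Z'\operatorname{diag}(r_k)\epsilon$ as in Step 2. By (S9),
$$
E\{(a^\top Va)^2\mid Z'\}\le3\|V\|_F^2\|J\|_F^2=O_P(n\theta^2).
$$
Together with (S1) and (S2), this gives $a^\top\tilde Sa/(n\theta)\to\alpha\int\tau\,d\mu$.

For the linear predictor kernel, $\langle\tilde k_j,\tilde S\rangle=x^\top\tilde Sx=a^\top\tilde Sa+O_P(\sqrt n)$, which proves (S12).

For the Gaussian predictor kernel, $\langle\tilde k_j,\tilde S\rangle=\int z_\zeta^*\tilde Sz_\zeta\,q(\zeta)\,d\zeta$, where $z_\zeta=(e^{i\zeta x_l})_l$. Here $q$ is a centred normal density whose variance converges in probability to a positive constant. With probability tending to one, $q$ is dominated by a multiple of a fixed normal density. Given $Y$, the quadratic form has variance at most $Cn\|\tilde S\|^2$. Since $\tilde S$ has zero diagonal and zero row sums, its conditional mean is
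$$
\zeta^2e^{-\Sigma\zeta^2}a^\top\tilde Sa+(|\zeta|^3+\zeta^4)\,O_P(n\theta^{3/2}),
$$
uniformly in $\zeta$. Integrating and using $\sqrt n=o(n\theta)$ proves (S12).

Now keep $Y$ and the inactive predictors, and construct a second active predictor $x'$ from the same $Z$, with
$$
r_k'^2=\theta b\tau_k/m,\qquad bH_2=(1+\eta)\int\tau\,d\mu .
$$
This model satisfies Assumption 3(b), and its spectral divergence is $(1+\eta)^2\Delta_j^{\rm KC}$. Both $x$ and $x'$ are standard Gaussian samples, so $\|\tilde k_j\|_F/n$ has the same positive limit for both.

By (S12), $x'$ receives a larger KC-SIS score than $x$ with probability tending to one. KC-SIS is invariant, so for small $\eta$, Theorem 2(2) shows that it retains $x'$ with probability tending to zero. The same therefore holds for $x$. ∎
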